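# How Much Warning Does a Perimeter Defense Need? Sharp Laws for Randomly Placed Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-player perimeter-defense game, $N$ defenders confined to the boundary of a convex target try to intercept $N_A<N$ intruders of relative speed $\nu\le1$. This paper studies the value of the game for large teams, when the intruders start at independent uniform positions at a common distance $r$ and then maneuver adversarially. Suppose the defenders also start at random and $N_A/N\to\rho\in(0,1)$. For $\rho\le\nu^2$ and every convex perimeter of length $L$, perfect defense has a sharp threshold on the curve
$$(N/\nu)^{2/3}=N_A^{2/3}+\Big(\frac{L\log N}{2r}\Big)^{2/3}.$$
To leading order, cooperation lowers the critical distance below that of maximum matching exactly when $\rho<\nu^2$. We also find the threshold for $\rho>\nu^2$ and for evenly spaced defenders. For equal speeds and $N-N_A=o(\sqrt N)$, the value on the unit disk has order $N^{1/3}r^{-2/3}$ when $N^{-1}\ll r\ll N^{-2/5}$, and order $r^{-3/2}$ when $N^{-2/5}\ll r\ll N^{-1/3}$. In the first range, the bounds given by fixed assignments can exceed the value by a factor $N^{2/9-o(1)}$.

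## I. Introduction

The designer of a perimeter defense has to choose the number of robots and the range at which intruders are detected. One resource can replace the other, and the rate of exchange depends on how well the robots cooperate.

The underlying game descends from the target-guarding problem of Isaacs [1]. Chen, Zhou and Tomlin [2] bounded the score of multi-player reach-avoid games by matching defenders to intruders. For defenders confined to a perimeter, Shishika and Kumar [3], [4] solved the one vs. one and two vs. one games and added defender pairs to the assignment. Shishika, Paulos and Kumar [5] developed the local-game lower bound $Q_{\rm LG}$, together with a defense designed to attain it under a condition on the initial configuration.

The last paper also reports statistics for 40 defenders and 39 randomly placed intruders. The mean of $Q_{\rm LG}$ decays with the starting distance, and its advantage over the matching bound first grows and then shrinks. We ask what laws lie behind these curves, and whether they govern the value of the game as well as its bounds.

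Stochastic arrivals have been analyzed for intruders on fixed radial paths [6], and scaling laws for other swarm engagements have been inferred numerically [7]. The closest rigorous result we know is that of Sentenac et al. [8]. They show that if two sets of $N$ uniform points in $[0,N]$ may be matched within distance $w/2$, with $w$ fixed, then the unmatched fraction tends to $1/(w+1)$. This corresponds to independent one vs. one games. We know of no such result for cooperating defenders.

The contributions of this paper are (i) the sharp threshold for perfect defense, and the exponent of the value below it, when the defenders have a proportional surplus (Theorem 1); and (ii) first-order asymptotics of the value for nearly equal teams, over explicit ranges of distance (Theorem 2). Neither result uses the condition on the initial configuration imposed in [5].

Section II states the model and Section III recalls the known bounds. Section IV reduces the game to counts in intervals. Sections V and VI prove the two theorems, and Section VII relates them to the statistics of [5].

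## II. Problem Statement

The target $\mathcal T\subset\mathbb R^2$ is compact and convex, with nonempty interior. Its boundary has length $L$, arc-length parameterization $\gamma$, and outward normal $\mathbf n$. There are $N$ defenders moving on the boundary with speed at most $1$, and $N_A<N$ intruders moving outside with speed at most $\nu\in(0,1]$.

An intruder leaves the game when it reaches the boundary. If a defender is at that point, the intruder is captured and one such defender is consumed. Otherwise the intruder scores.

The *value* $Q^*$ is the least score that the defenders can guarantee with a nonanticipative strategy. This means that their motion up to time $t$ depends only on the initial state and the intruders' motion up to time $t$. We use this convention, as in [2], in place of the state-feedback formulation of [5]. Our lower bounds use open-loop intruder motions, so they hold under either convention.

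The intruders start at $\gamma(x_j)+r\,\mathbf n(x_j)$, where the $x_j$ are independent and uniform. As in [5], the defenders start in one of two formations:

- *random*: uniform positions, independent of each other and of the intruders;
- *even*: fixed, equally spaced positions.

**Problem.** For fixed $\nu$ and large $N$, how does $Q^*$ depend on $r$, and at what distance does it vanish?

We rescale length and time so that the perimeter is $N$. The starting distance becomes
$$y=Nr/L .$$
For an arc $J$, let $D(J)$ be the number of defenders in $J$ and $A(J)$ the number of points $x_j$ in $J$. These counts extend to intervals of $\mathbb R$ by repeating all positions with period $N$.

We write "w.h.p." for "with probability tending to one", $a\ll b$ for $a/b\to0$, and $X\sim Y$ when $X/Y\to1$ in probability.

## III. Background

### A. Local Games

An intruder *controls* an open arc $(a,b)$, with $b-a\le N$, if it can reach some $\gamma(p)$ in time less than $\min\{p-a,b-p\}$. No defender starting outside the arc can then intercept it. Projection onto $\mathcal T$ does not increase length, so such an arc contains the intruder's nearest boundary point. In particular, no intruder controls two disjoint arcs.

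Let $n_A(J)$ be the number of intruders controlling $J$. Sending each of them to its point $p$ gives the bound of [3], [5]:
$$Q^*\ \ge\ Q_{\rm LG}:=\max\sum_J\big(n_A(J)-D(J)\big).\tag{1}$$
The maximum is over finite, possibly empty, families of disjoint open arcs.

In [5] the arcs end at defenders, which gives the same maximum. To see this, extend each arc to the nearest defenders and merge arcs that then overlap. No defender is added and no intruder is lost. If the merged arcs close up around the target, the sum was at most $N_A-N<0$.

### B. Assignment Bounds

Join a defender to an intruder if it wins their one vs. one game. The number $Q_{\rm MM}$ of intruders missed by a maximum matching is an upper bound on $Q^*$ [2]. The bound $Q_{\rm MIS}$ of [3] also allows an intruder to be assigned to a pair, with each defender used at most once. Throughout, both are computed from the initial configuration.

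## IV. Reduction to Interval Counts

### A. Shadows and Cores

The *shadow* of an intruder is the point $(x,h)$ of a flat half-plane, where $\gamma(x)$ is its nearest boundary point and $h$ is its distance from the target. Shadows are repeated with period $N$ in $x$. Put
$$\tau(p)=\nu^{-1}\sqrt{(p-x)^2+h^2}.$$
The shadow *threatens* the interval $(a,b)$ if $\tau(p)<\min\{p-a,b-p\}$ for some $p$. Since $\nu\le1$, this forces $x\in(a,b)$.

Let $\Theta(J)$ be the angle through which $\mathbf n$ turns along $J$. The total over the perimeter is $2\pi$.

**Lemma 1.** *Shadows move with speed at most $\nu$. An intruder starting at $\gamma(x)+y\,\mathbf n(x)$ can reach $\gamma(p)$ in time at most $\tau(p)+y\Theta/\nu$, where $\Theta$ is the turning between $x$ and $p$.*

*Proof.* Take exterior points $P=z+h\mathbf n$ and $P'=z'+h'\mathbf n'$ with nearest boundary points $z,z'$. Convexity gives $\langle z-z',h\mathbf n-h'\mathbf n'\rangle\ge0$, so
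$$|P-P'|^2\ge|z-z'|^2+(h-h')^2 .$$
Summing along a path proves the first claim.

For the second, follow $u\mapsto\gamma(u)+h(u)\mathbf n(u)$ with $h$ decreasing linearly from $y$ to $0$, and pass corners on circular arcs. The displacement is $(\gamma'+h'\mathbf n)\,du+h\,d\mathbf n$. The first term has total length $\nu\tau(p)$ and the second at most $y\Theta$. If $p=x$, move along the normal. ∎

Consequently, an intruder controls the arc $J=(a,b)$ if its initial shadow threatens $(a+e,b-e)$ for some $e\ge y\Theta(J)/\nu$.

Define the increasing function
$$\lambda(m)=\min_{0\le u\le m}\Big\{m-u+\nu^{-1}\sqrt{u^2+4y^2}\Big\}.\tag{2}$$
For $\nu=1$ it equals $\sqrt{m^2+4y^2}$. For $\nu<1$, set
$$m_0=\frac{2y\nu}{\sqrt{1-\nu^2}},\qquad w=\frac{2y\sqrt{1-\nu^2}}{\nu}.\tag{3}$$
Then $\lambda(m)=\nu^{-1}\sqrt{m^2+4y^2}$ for $m\le m_0$, and $\lambda(m)=m+w$ for $m\ge m_0$. The two branches meet where $m/\lambda(m)=\nu^2$.

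Let $m(\ell)$ be the inverse of $\lambda$, with $m(\ell)=0$ for $\ell\le2y/\nu$.

**Lemma 2.** *A shadow $(x,y)$ threatens an interval $J$ exactly when $x$ lies in the concentric open interval $J^\circ$ of length $m(|J|)$.*

*Proof.* Center $J$ at $0$ and let $x\ge0$. The condition is $\min_p(|p|+\tau(p))<|J|/2$, and the minimum is attained in $[0,x]$. With $u=2(x-p)$ it reads $\lambda(2x)<|J|$. ∎

We call $J^\circ$ the *core* of $J$ under the *flat rule*. Other functions in place of $m(\ell)$ give other core rules.

### B. One vs. One Games

When $\nu=1$ and the target is the disk of radius $R=N/2\pi$, we define $w$ instead by
$$\xi=\sqrt{2Ry+y^2},\qquad w=2\big(\xi-R\arctan(\xi/R)\big).\tag{4}$$
Here $\xi$ is the length of a tangent segment from the intruder to the disk. For $y\ll N$ we have $w\sim\frac83\sqrt\pi\,y^{3/2}N^{-1/2}$.

The next lemma uses the one vs. one barriers of [3], [4] for the line and the disk, with a short verification. The *matching rule* is the core rule $\ell\mapsto(\ell-w)^+$.

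**Lemma 3.** *Let $\nu<1$, or let $\nu=1$ and the target be a disk. Under the matching rule,*
$$Q_{\rm MM}\le\max\sum_J\big(A(J^\circ)-D(J)\big),$$
*where the maximum is over families of disjoint open arcs.*

*Proof.* Write $w=2\psi(y)$. We first check that the points $x\pm\psi(h)$ move with speed at most $1$. For $\nu<1$, this follows from Lemma 1 and $1+\psi'^2=\nu^{-2}$. On the disk, $\nabla x$ and $\nabla\psi(h)$ are orthogonal, with norms $R/(R+h)$ and $\sqrt{2Rh+h^2}/(R+h)$, whose squares sum to $1$.

A defender that starts between the two points can follow the median of these points and its initial position. It captures the intruder when $h=0$. Thus each intruder is joined to every defender in $[x_j-w/2,x_j+w/2]$.

By the deficiency form of Hall's theorem, there is a set $S$ of intruders such that $Q_{\rm MM}$ is at most $|S|$ minus the number of defenders in the union of their arcs. This union is not the whole perimeter, because $N_A<N$. Enlarge its components slightly to disjoint open arcs with the same defenders. Their cores contain the points $x_j$ of $S$. ∎

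At equal speeds and short distances, single defenders win very few games.

**Lemma 4.** *Let $\nu=1$ and $y\ll N^{1/3}$. For every convex target and either formation, w.h.p.*
$$Q_{\rm MM}=N_A-o(N),\qquad Q_{\rm MIS}\ge N_A-N/2-o(N).$$

*Proof.* Put $d=\sqrt{Ny}$. By Lemma 1, an intruder above $x$ can reach either of $\gamma(x\pm d)$ in time at most $d+e(x)$, where
$$e(x)=\frac{y^2}{2d}+y\,\Theta([x-d,x+d]).$$
Both $d$ and $e(x)$ are $o(N)$. The intruder therefore beats any single defender farther than $e(x)$ from $x$ by running away from it.

The mean of $e(x)$ is $y^2/(2d)+4\pi yd/N$, which tends to $0$. For each $\varepsilon>0$, the probability of a defender within $e(x)$ of $x$ is at most $\mathbb P(e(x)>\varepsilon)+2\varepsilon$. So the expected number of intruders that lose some one vs. one game is $o(N)$. Pairs account for at most $N/2$ further assignments. ∎

### C. Team Defense

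Let $n(J)$ be the number of shadows threatening $J$. We show that the defenders can maintain a Hall-type inequality on the unrolled perimeter. The passage from one time step to continuous time is a standard viability argument [9].

**Lemma 5.** *Suppose that, after adding $M$ virtual defenders to the perimeter,*
$$n(J)\le D(J)\quad\text{for every bounded open interval }J\subset\mathbb R.\tag{5}$$
*Then $Q^*\le M$.*

*Proof.* Set $n(a,b)=0$ for $a\ge b$. The count $n$ increases with the interval, and threatening is an open condition. Moreover,
$$n(a,z)+n(z,b)\le n(a,b)\quad(a\le z\le b),\tag{6}$$
$$n_{t+\delta}(a+\delta,b-\delta)\le n_t(a,b),\tag{7}$$
where subscripts denote time. Inequality (6) holds because no shadow threatens two disjoint intervals, and (7) follows from Lemma 1.

List the $N'$ real and virtual defenders as a sequence with $s_{k+N'}=s_k+N$. Call such a sequence, sorted or not, *safe* if
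$$n(s_i,s_k)<k-i\quad\text{for all }i<k .$$
By (5), the sorted initial sequence is safe. Conversely, safety implies (5). Given $(a,b)$, take the first $k$ with $s_k\ge b$ and the last $i<k$ with $s_i\le a$. Then $n(a,b)\le k-i-1\le D((a,b))$.

*One step.* Let $s$ be safe at time $t$, and write $n'=n_{t+\delta}$. Let $s'_k$ be the largest $b\le s_k+\delta$ such that
$$n'(s_i+\delta,b)<k-i\quad\text{for all }i<k .$$
The set of such $b$ is closed, and it contains $s_k-\delta$ by (7). So $s'_k$ exists and $|s'_k-s_k|\le\delta$.

Suppose $n'(s'_i,s'_k)\ge k-i$ for some $i<k$. By openness, $n'(z,s'_k)\ge k-i$ for some $z>s'_i$. The definition of $s'_k$ rules out $z>s_i+\delta$. By maximality of $s'_i$, there is then $j<i$ with $n'(s_j+\delta,z)\ge i-j$. Now (6) gives $n'(s_j+\delta,s'_k)\ge k-j$, contrary to the definition of $s'_k$. Hence $s'$ is safe.

*Continuous time.* Fix the intruders' motion. Iterate the step, interpolate linearly, and let $\delta\to0$. Safety is a closed condition, so the Arzelà–Ascoli theorem gives a 1-Lipschitz motion that is safe at all times. The same argument extends any safe motion on $[0,t]$ to any later time.

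Let $\bar s$ be the pointwise supremum of all safe 1-Lipschitz motions on $[0,t]$ with the given start. It is 1-Lipschitz. It is also safe: a violation for $(\bar s_i,\bar s_k)$ would be shared by a safe motion with $s_k$ close to $\bar s_k$, since $s_i\le\bar s_i$.

Because safe motions extend, the supremum over a longer horizon restricts to the supremum on $[0,t]$. Thus $\bar s$ defines a nonanticipative strategy.

*Arrivals.* A shadow at $(p,0)$ threatens exactly the intervals containing $p$. By (5), some defender is at $p$, and deleting both players preserves (5). Use a real defender if one is present, and then restart the strategy. Each intruder that scores consumes a virtual defender. ∎

## V. Defenders with a Proportional Surplus

### A. The Threshold

Fix $\rho\in(0,1)$ and define
$$\beta(\theta)=\rho(e^\theta-1),\qquad
\alpha(\theta)=\begin{cases}1-e^{-\theta}&\text{(random formation)},\\ \theta&\text{(even formation)}.\end{cases}$$
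Let $\theta_0$ be the positive root of $\alpha=\beta$. Put $f=\alpha^2-\nu^2\beta^2$ and
$$I=\frac2\nu\max_{0\le\theta\le\theta_0}\sqrt{f(\theta)},\qquad I_{\rm MM}=\frac2\nu\sqrt{f(\theta_0)}.$$
The ratio $\alpha\alpha'/(\beta\beta')$ decreases strictly from $\rho^{-2}$, so $f$ first increases and then decreases. Hence
$$I>I_{\rm MM}\iff\alpha'(\theta_0)<\nu^2\beta'(\theta_0).\tag{8}$$
Also $\alpha'(\theta_0)<\beta'(\theta_0)$, since $\alpha-\beta$ is strictly concave.

**Theorem 1.** *Let $N_A/N\to\rho\in(0,1)$ and $y/\log N\to c\in(0,\infty)$. For every convex target and either formation:*

1. *If $cI>1$, then $Q^*=0$ w.h.p.*
2. *If $cI<1$, then $Q^*=N^{1-cI+o(1)}$ w.h.p.*

*For $\nu<1$, the same statements hold for $Q_{\rm MM}$ with $I_{\rm MM}$ in place of $I$.*

*Proof. Upper bounds.* Fix $\theta\in(0,\theta_0)$ and $\varepsilon>0$ such that $\alpha_1=\alpha(\theta)-\varepsilon$ exceeds $\beta_1=\beta(\theta)+\varepsilon$. By (2) and the Cauchy–Schwarz inequality,
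$$\alpha_1\lambda(m)-\beta_1m\ \ge\ \min_{u\ge0}\Big\{\frac{\alpha_1}\nu\sqrt{u^2+4y^2}-\beta_1u\Big\}\ \ge\ \frac{2y}\nu\sqrt{\alpha_1^2-\nu^2\beta_1^2}=:I_1y.\tag{9}$$
We can make $I_1$ arbitrarily close to $I$.

Consider the intervals $J=(a,a+\ell)$ with integers $0\le a<N$ and $2y/\nu<\ell\le N$. Using the flat rule, put
$$J^-=(a+1,a+\ell-1),\qquad X_J=A(J^\circ)-D(J^-).$$
In either formation, for large $N$, the binomial moment generating function and (9) give
$$\mathbb E e^{\theta X_J}\le e^{\beta_1m(\ell)-\alpha(\theta)(\ell-3)}\le Ce^{-I_1y-\varepsilon\ell}.$$
Since $X^+\le e^{\theta X}/\theta$, the sum $M=\sum_JX_J^+$ satisfies $\mathbb EM\le C'Ne^{-I_1y}$.

Place $X_J^+$ virtual defenders at the midpoint of each $J$. Up to a period, every threatened interval $J'$ of length at most $N-2$ satisfies $J^-\subset J'\subset J$ for one of these $J$. So (5) holds for $J'$.

For longer intervals, the Glivenko–Cantelli theorem gives, w.h.p. and uniformly,
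$$n(J')-D(J')\le A(J')-D(J')\le-(1-N_A/N)|J'|+o(N)<0 .$$
Thus $Q^*\le M$ w.h.p. by Lemma 5. Markov's inequality proves part 1 and the upper bound in part 2.

For $Q_{\rm MM}$, use the matching rule and integers $w<\ell\le N$. Disjoint arcs with nonempty cores round to distinct intervals $J$, so Lemma 3 gives $Q_{\rm MM}\le M$ w.h.p. In place of (9) we have $\alpha_1(m+w)-\beta_1m\ge\alpha_1w$. As $\theta\uparrow\theta_0$ and $\varepsilon\downarrow0$, the ratio $\alpha_1w/y$ tends to $I_{\rm MM}$.

*Lower bounds.* Let $\theta$ maximize $f$ on $[0,\theta_0]$, and evaluate all functions there. We choose $m$ and $\ell$, proportional to $y$, such that
$$\ell=\lambda(m),\qquad\beta'm=\alpha'\ell,\qquad\alpha\ell-\beta m=Iy.\tag{10}$$

- If $\theta<\theta_0$, then $\alpha\alpha'=\nu^2\beta\beta'$. Take $m=2y\nu\beta/\sqrt f$ and $\ell=2y\alpha/(\nu\sqrt f)$. Here $m/\ell<\nu^2$, so the square-root branch of $\lambda$ applies.
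- If $\theta=\theta_0$, then $\nu^2\le\alpha'/\beta'<1$. Take $\ell=m+w$ with $m/\ell=\alpha'/\beta'$. The linear branch applies.

Choose $\lfloor N/\ell'\rfloor$ disjoint open arcs of length $\ell'=\lceil\ell+\sqrt y\rceil$. Discard the $O(y^{2/3})$ arcs whose turning exceeds $y^{-2/3}$. In a remaining arc $J$, let $J^*$ be the concentric interval of length $m$. By Lemmas 1 and 2, every intruder above $J^*$ controls $J$ when $N$ is large.

Take an integer $k=\alpha'\ell+o(y)$, with $k=\ell'$ in the even formation. By (10), also $k=\beta'm+o(y)$. Stirling's formula gives
$$\mathbb P\big(A(J^*)>k\big)\ge e^{-(k\theta-\beta m)-o(y)},\qquad
\mathbb P\big(D(J)\le k\big)\ge e^{-(\alpha\ell-k\theta)-o(y)}.$$
In the even formation the second probability is $1$. The two events are independent, so both occur with probability at least $e^{-Iy-o(y)}$.

Let $Z$ count the remaining arcs where both occur. Then $\mathbb EZ\ge N^{1-cI-o(1)}$. Multinomial counts are negatively associated [10]. In particular, two events that are both increasing, or both decreasing, in the counts of disjoint cells are nonpositively correlated. Applying this to each team gives $\operatorname{Var}Z\le\mathbb EZ$. Since $Q^*\ge Z$ by (1), Chebyshev's inequality completes part 2.

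For $Q_{\rm MM}$, take $\theta=\theta_0$ and $\ell=m+w$ with $m/\ell=\alpha'/\beta'$, so that $\alpha\ell-\beta m=I_{\rm MM}y$. Now discard the $O(y^{2/3})$ arcs whose $m_0$-neighborhood turns by more than $y^{-2/3}$.

An intruder above $x\in J^*$ reaches either of $\gamma(x\pm m_0/2)$ in time at most $(m_0+w)/2+y^{1/3}/\nu$. A defender outside $J$ is at least $(w+\sqrt y)/2$ from $x$, so it loses the race to one of these points. The intruders above $J^*$ can therefore be matched only inside $J$. Hence $Q_{\rm MM}\ge Z$, and the same estimate applies. ∎

### B. When Cooperation Matters

**Corollary 1.** *In the random formation, with $N_A/N\to\rho\in(0,1)$, the critical distance for perfect defense is, to leading order,*
$$r_c=\frac{\nu L\log N}{2N}\times
\begin{cases}\big(1-(\nu\rho)^{2/3}\big)^{-3/2},&\rho\le\nu^2,\\[2pt]
(1-\rho)^{-1}(1-\nu^2)^{-1/2},&\rho\ge\nu^2.\end{cases}$$
*For $\nu<1$, the critical distance for $Q_{\rm MM}=0$ is given by the second expression for every $\rho$. It exceeds $r_c$ exactly when $\rho<\nu^2$. For $\nu=1$, matching certifies only $o(N)$ captures at any constant multiple of $r_c$.*

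*Proof.* Here $e^{\theta_0}=1/\rho$, so $\alpha(\theta_0)=1-\rho$ and $\alpha'(\theta_0)/\beta'(\theta_0)=\rho$. By (8), $I>I_{\rm MM}$ exactly when $\rho<\nu^2$. In that case the maximizer satisfies $e^{-3\theta}=\nu^2\rho^2$, and there $f=(1-(\nu\rho)^{2/3})^3$. Apply Theorem 1 and Lemma 4. ∎

The first case rearranges to the curve in the abstract. For example, at $\nu=0.95$ and $\rho=1/2$, matching needs about 57% more distance than optimal defense. At $\nu=1$ and $\rho>1/2$, there are distances at which $Q^*=0$ w.h.p. while even $Q_{\rm MIS}$ is proportional to $N$.

## VI. Teams of Nearly Equal Size

In this section $0<N-N_A=o(\sqrt N)$. Put $\sigma^2=2$ for the random formation and $\sigma^2=1$ for the even formation.

The relevant scale comes from a simple balance. An arc of length $\ell$ has a random excess of order $\sqrt\ell$. When $\nu=1$, its core is shorter than the arc by about $2y^2/\ell$. These quantities are comparable at $\ell=y^{4/3}$.

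### A. A Brownian Local Game

Let $W$ be a standard Brownian motion, and let $G:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. Define
$$\phi(T)=\mathbb E\sup\sum_i\big[\sigma\big(W(b_i)-W(a_i)\big)-G(b_i-a_i)\big],$$
where the supremum is over finite families of disjoint intervals $(a_i,b_i)\subset[0,T]$. The function $\phi$ is superadditive, so $\Gamma(\sigma,G)=\lim_{T\to\infty}\phi(T)/T$ exists. Set $\kappa=\Gamma(1,1/u)$.

**Lemma 6.** *We have $\Gamma(\sigma,1)=\sigma^2/2$ and $\Gamma(\sigma,2/u)=\kappa(\sigma^4/2)^{1/3}$, with $0.48<\kappa<0.63$.*

For a core rule $m(\ell)$, write $g(\ell)=\ell-m(\ell)$. The rule has *scale $\Lambda$ and profile $G$* if $1\ll\Lambda\ll N$ and:

- **(C1)** $g(\Lambda u)/\sqrt\Lambda\to G(u)$ locally uniformly on $(0,\infty)$.
- **(C2)** For each $T$ there is $\varepsilon>0$ such that, for large $N$, $g(\ell)\ge\varepsilon\sqrt\Lambda$ whenever $\ell\le T\Lambda$ and $m(\ell)>0$.

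For an arc $B$, let $V(B)$ be the maximum of $\sum(A(J^\circ)-D(J))$ over families of disjoint open intervals in $B$. Let $K(B)\ge0$ be the maximum of $A(J)-D(J)$ over all subintervals of $B$.

**Lemma 7.** *Suppose a rule has scale $\Lambda$ and profile $G$, and $|B|/\Lambda\to T\in(0,\infty)$. Then, uniformly in the position of $B$,*
$$\mathbb EV(B)/\sqrt\Lambda\to\phi(T).$$
*Also $\mathbb EK(B)\le C\sqrt{|B|}$ for large $N$, with an absolute constant $C$.*

Both lemmas are proved in the Appendix.

### B. Asymptotic Value

**Theorem 2.** *Let $0<N-N_A=o(\sqrt N)$, in either formation.*

*(a) If $\nu=1$ and $1\ll y\ll N^{3/5}$, then for every convex target*
$$Q^*\sim Q_{\rm LG}\sim\kappa\,(\sigma^4/2)^{1/3}\,N\,y^{-2/3}.$$

*(b) Suppose that either $\nu<1$, the target is convex and $1\ll y\ll N^{1/2}$, or $\nu=1$, the target is a disk and $N^{3/5}\ll y\ll N^{2/3}$. With $w$ given by (3) or (4) respectively,*
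$$Q^*\sim Q_{\rm LG}\sim Q_{\rm MM}\sim\frac{\sigma^2N}{2w}.$$

*(c) If $\nu=1$, the target is a disk and $w/(\sigma\sqrt N)\to v\in(0,\infty)$, then*
$$\mathbb P(Q^*=0)\to1-2\sum_{k\ge1}(4k^2v^2-1)e^{-2k^2v^2}.$$

*Proof.* In (a), take $\Lambda=y^{4/3}$ and $G(u)=2/u$. The flat rule has this scale and profile, because for $\ell>2y$
$$g(\ell)=\frac{4y^2}{\ell+\sqrt{\ell^2-4y^2}}\ \ge\ \frac{2y^2}{\ell}.$$
In (b), take $\Lambda=w^2$ and $G=1$. The matching rule has this scale and profile, and so does the flat rule when $\nu<1$.

By Lemma 6, the claimed asymptotic in both parts is $\Gamma N/\sqrt\Lambda$, where $\Gamma=\Gamma(\sigma,G)$. Fix $T$ and divide the perimeter into $\lfloor N/(T\Lambda)\rfloor$ equal half-open blocks.

*Upper bound in (a).* We claim that, under the flat rule,
$$Q^*\le\sum_B\big(V(B)+2K(B)\big).\tag{11}$$
In a block with left end $b_0$, the function $F(z)=V((b_0,z))$ is nondecreasing and integer-valued. Place virtual defenders at its jumps, with multiplicity. This uses at most $V(B)$ of them.

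For $J=(a,b)$ inside the block, choose $a<a'<b'<b$ with $n(a',b')=n(J)$. Then $F(b')-F(a')\ge n(J)-D(J)$, so the virtual defenders establish (5) for $J$.

Next place $K(B)$ virtual defenders at each end of each block $B$. An open interval that is not inside one block contains an endpoint of every block it meets. The virtual defenders there cover its excess $A-D$ within that block. Since $n\le A$, (5) holds for these intervals too, including those longer than $N$. Lemma 5 gives (11).

*Upper bound in (b).* Under the matching rule, the right side of (11) bounds $Q_{\rm MM}$. Indeed, the arcs in Lemma 3 that lie inside blocks contribute at most $\sum V(B)$. The other arcs leave at most two pieces in each block, and each piece contributes at most $K(B)$.

In both cases, Lemma 7 bounds the expectation by
$$(1+o(1))\frac N{\sqrt\Lambda}\Big(\frac{\phi(T)}T+\frac{2C}{\sqrt T}\Big).\tag{12}$$

*Lower bound in (a), and in (b) with $\nu<1$.* The hypotheses give $y\sqrt\Lambda\ll N$. Choose $\eta$ with $\Lambda/N\ll\eta\ll\sqrt\Lambda/y$. All but $2\pi/\eta=o(N/\Lambda)$ blocks have turning at most $\eta$.

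Put $e=\eta y/\nu=o(\sqrt\Lambda)$, and replace the flat rule by $\ell\mapsto m(\ell-2e)$. This leaves the scale and profile unchanged. In a block with turning at most $\eta$, every intruder above the new core of $J$ controls $J$, by Lemma 1. So $Q_{\rm LG}$ is at least the sum of $V(B)$ over these blocks, and
$$\mathbb EQ_{\rm LG}\ge\frac N{\sqrt\Lambda}\Big(\frac{\phi(T)}T-o(1)\Big).\tag{13}$$

*Lower bound in (b) on the disk.* An intruder above $x$ reaches the tangent points $x\pm(\xi-w/2)$ in time $\xi$. Suppose $|J|>4\xi$ and $x\in J$ is more than $w/2$ from both ends. By running toward the farther end, the intruder controls $J$.

We may therefore use the rule equal to $\ell-w$ for $\ell>4\xi$ and to $0$ otherwise. Here $\xi$ has order $\sqrt{Ny}$ and $\Lambda$ has order $y^3/N$, so $y\gg N^{3/5}$ gives $\xi\ll\Lambda$. The rule has profile $1$, and (13) follows again.

*Concentration.* Let $N\to\infty$ and then $T\to\infty$ in (12) and (13). All the quantities in (a) and (b) have mean $(\Gamma+o(1))N/\sqrt\Lambda$.

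Moving one player changes the maximum in (1) by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}Q_{\rm LG}\le N\ll N^2/\Lambda$, so $Q_{\rm LG}$ is asymptotic to its mean. The differences $Q^*-Q_{\rm LG}$ and, in (b), $Q_{\rm MM}-Q_{\rm LG}$ are nonnegative with mean $o(N/\sqrt\Lambda)$. This proves (a) and (b).

*Part (c).* Apply Donsker's theorem to the counts of each team, and use a Skorokhod representation. There is a standard Brownian bridge $W_0$, extended periodically, such that under the matching rule
$$\frac{A(J^\circ)-D(J)}{\sigma\sqrt N}=W_0(b)-W_0(a)-v+o(1),$$
uniformly over arcs $J=(Na,Nb)$ with nonempty core.

If $\max W_0-\min W_0<v$, then Lemma 3 gives $Q^*=0$ for large $N$. If this range exceeds $v$, the arc from the minimum to the maximum has a positive count. Its length is proportional to $N$ and so exceeds $4\xi$. Hence $Q_{\rm LG}>0$.

The range of a Brownian bridge has the continuous distribution function displayed in (c) [11]. ∎

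## VII. Comparison with the Statistical Results

The experiment in [5] uses a circular target, $\nu=1$ and $N_A=N-1$. On the unit disk, Theorem 2 and Lemma 4 give the following asymptotics.

| Starting distance | Value $Q^*$ | Matching bound $Q_{\rm MM}$ |
|---|---|---|
| $N^{-1}\ll r\ll N^{-2/5}$ | $\kappa(2\pi^2\sigma^4)^{1/3}N^{1/3}r^{-2/3}$ | $N$, as long as $r\ll N^{-2/3}$ |
| $N^{-2/5}\ll r\ll N^{-1/3}$ | $\dfrac{3\pi\sigma^2}{4\sqrt2}\,r^{-3/2}$ | same as $Q^*$ |

The transition to perfect defense occurs at $r$ of order $N^{-1/3}$. For $\sigma^2=2$, the rate $N/w$ in the second row agrees with the large-$w$ behavior of the formula in [8].

These are limits for large teams, but they reproduce the rise and fall of the advantage over matching seen at $N=40$. At $r=N^{-2/3}/\log N$, both $Q_{\rm MM}$ and $Q_{\rm MIS}$ are proportional to $N$, while $Q^*=N^{7/9+o(1)}$. In the second row, curvature lets single defenders do asymptotically as well as cooperating ones.

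The table also prices the formation. Starting at random instead of evenly multiplies the value by $2^{2/3}$ in the first row and by $2$ in the second.

## VIII. Conclusion

Against randomly placed intruders, a defense with a proportional surplus needs a detection distance of order $L\log N/N$. The constant is explicit and does not depend on the shape of the convex target. For randomly placed defenders, cooperation improves on matching at leading order exactly when the limiting ratio of team sizes is below $\nu^2$. For nearly equal teams, the local-game bound is asymptotically the value throughout the ranges of Theorem 2(a) and (b).

We have not found a closed form for $\kappa$, the crossover law at $y$ of order $N^{3/5}$, or the threshold for $Q_{\rm MIS}=0$ in general.

## Appendix

### A. Proof of Lemma 6

A constant penalty gives the upward truncated variation studied in [12]. We compute it by reflection.

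Let $X(t)=W(t)+\mu t$. Let $Z=X+Y-U$ be its reflection in $[0,v]$, started at $0$, where $Y$ and $U$ increase only when $Z=0$ and $Z=v$ respectively. By [13, Ch. 5],
$$\frac{\mathbb EU(T)}T\to\frac{\mu}{1-e^{-2\mu v}},$$
with limit $1/(2v)$ when $\mu=0$.

Every interval satisfies $X(b)-X(a)-v\le U(b)-U(a)$. Equality holds on each interval from the last zero of $Z$ before a passage to $v$ until the last visit to $v$ before the next zero, or before $T$. These intervals carry all the increase of $U$. Hence
$$\sup\sum_i\big(X(b_i)-X(a_i)-v\big)=U(T).$$
Taking $\mu=0$ and $v=1/\sigma$ gives $\Gamma(\sigma,1)=\sigma^2/2$. Rescaling time by $(2/\sigma)^{2/3}$ gives the formula for $\Gamma(\sigma,2/u)$.

For the upper bound on $\kappa$, use $1/u\ge2\sqrt\mu-\mu u$. With $v=2\sqrt\mu$ and $\mu=1/3$,
$$\kappa\le\frac{\mu}{1-e^{-4\mu^{3/2}}}<0.63 .$$

For the lower bound, we use the theorem of Neveu and Pitman [14]. The $v$-extrema of Brownian motion divide it into independent, alternating rises and falls, identically distributed up to sign. Each has mean height $2v$, and its duration $S$ satisfies $\mathbb Ee^{-zS}=1/\cosh(v\sqrt{2z})$. Thus $\mathbb ES=v^2$ and
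$$\mathbb E\frac1S=\frac1{v^2}\int_0^\infty\frac{u\,du}{\cosh u}=\frac{2\mathsf G}{v^2},$$
where $\mathsf G=0.9159\ldots$ is Catalan's constant.

Select all complete rises in $[0,T]$. The law of large numbers and Fatou's lemma give
$$\kappa\ge\frac{2v-2\mathsf G/v^2}{2v^2},$$
which exceeds $0.48$ at $v=3/2$. ∎

### B. Proof of Lemma 7

Put the left end of $B$ at $0$, and consider
$$u\mapsto\frac{A((0,\Lambda u])-\Lambda u}{\sqrt\Lambda},\qquad
u\mapsto\frac{D((0,\Lambda u])-\Lambda u}{\sqrt\Lambda}.$$
We have $1\ll\Lambda\ll N$ and $(1-N_A/N)\sqrt\Lambda\to0$. By the functional central limit theorem for binomial counting processes, the first process converges to Brownian motion on bounded intervals. The second converges to an independent Brownian motion in the random formation, and to $0$ in the even formation. This holds for any sequence of positions of $B$. Use a Skorokhod representation to make the convergence uniform almost surely.

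For an interval with nonempty core, $(A(J^\circ)-D(J))/\sqrt\Lambda$ is an increment of the first process, minus an increment of the second, minus $g(|J|)/\sqrt\Lambda$. By (C2) and continuity of the limits, there is a random $\delta>0$ such that, for large $N$, intervals shorter than $\delta\Lambda$ contribute nothing positive. The same holds in the limiting problem, since $G$ is positive and nonincreasing. Intervals with empty core never contribute positively.

At most $(T+1)/\delta$ intervals remain in any family, and their terms converge uniformly by (C1). Therefore $V(B)/\sqrt\Lambda$ converges in distribution to the almost surely finite supremum defining $\phi(T)$.

Resampling one player changes $V(B)$ by at most $1$, and only if its old or new position is in $B$. The Efron–Stein inequality gives $\operatorname{Var}V(B)\le2|B|$. A tight sequence with bounded variances is bounded in $L^2$, so the means of $V(B)/\sqrt\Lambda$ converge as well.

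Finally, since $N_A<N$, the quantity $K(B)$ is at most the sum of the oscillations on $B$ of the two centered counting processes. In the even formation the defenders' oscillation is at most $1$. A centered binomial counting process at position $z$, divided by $1-z/N$, is a martingale. Doob's inequality gives $\mathbb EK(B)\le C\sqrt{|B|}$ for $1\le|B|\le N/2$. ∎

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] M. Chen, Z. Zhou and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," *IEEE Trans. Automatic Control*, 2017. arXiv:1611.00450.

[3] D. Shishika and V. Kumar, "Local-game decomposition for multiplayer perimeter-defense problem," *IEEE Conf. on Decision and Control*, 2018.

[4] D. Shishika and V. Kumar, "Perimeter-defense game on arbitrary convex shapes," arXiv:1909.03989, 2019.

[5] D. Shishika, J. Paulos and V. Kumar, "Cooperative team strategies for multi-player perimeter-defense games," arXiv:1912.04342, 2019.

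[6] S. Bajaj and S. D. Bopardikar, "Dynamic boundary guarding against radially incoming targets," *IEEE Conf. on Decision and Control*, 2019.

[7] A. H. Clark, L. Mudrik, C. Kawamura, N. C. Redder, J. P. Hespanha and I. Kaminer, "Scaling and trade-offs in multi-agent autonomous systems," arXiv:2603.10743, 2026.

[8] F. Sentenac, N. Noiry, M. Lerasle, L. Ménard and V. Perchet, "Online matching in geometric random graphs," arXiv:2306.07891, 2023.

[9] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[10] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, 1983.

[11] N. H. Kuiper, "Tests concerning random points on a circle," *Proc. Kon. Ned. Akad. Wetensch. Ser. A*, vol. 63, 1960.

[12] R. M. Łochowski and P. Miłoś, "On truncated variation, upward truncated variation and downward truncated variation for diffusions," *Stochastic Processes and their Applications*, vol. 123, 2013.

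[13] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

[14] J. Neveu and J. Pitman, "Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion," *Séminaire de Probabilités XXIII*, 1989.
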